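\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtcolorbox{resultbox}[1]{colframe=blue!40!black,colback=blue!5,
  colbacktitle=blue!15,coltitle=black,boxrule=0.35pt,
  fonttitle=\small\sffamily\bfseries,title={#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pe}{\pi^{\mathrm e}}
\newcommand{\ps}{\pi^\star}
\newcommand{\Ce}{C^{\mathrm e}_\infty}
\newcommand{\Jon}{J_{\mathrm{on}}}
\newcommand{\Dx}{\mathcal D_x}

\title{Why Is Offline Imitation Hard Without Realizability?\\
A Proof by Counting Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

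\begin{document}
\maketitle

\begin{abstract}
Zhang, Gai, Kim, Liu and Risteski showed that offline imitation learning (IL)
from $N$ demonstrations can incur suboptimality
$\Omega(\min\{1,C\log K/N\})$, where $K$ is the number of student policies and
$C$ measures how poorly the expert covers the best one. We give a simpler proof,
for every $K\ge2$, $C\ge1$ and $N\ge1$, using the pigeonhole principle. In our
instances the demonstrations carry a random number $M$ of bits about the optimal
student. The learner can therefore be right on at most $2^M$ of the $K$
instances, while $\E\,2^M\le\sqrt K$. The same count extends to learners whose
output lies outside the student class, for which the original instances are
easy. We also prove the companion guarantee for online IL in a single display.
\end{abstract}

\section{Introduction}

In imitation learning, a student tries to earn high reward using information
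from an expert, without ever observing a reward. An offline learner sees only
expert demonstrations. An online learner may also have the expert score
responses of its own. \citet{zhang2026} explain the gap between the two through
\emph{non-realizability}: an expert may spend most of its demonstrations on
correct responses that the student cannot produce.

Two theorems carry this explanation. Their Theorem~1 is an information-theoretic
lower bound for offline IL. Their Theorem~2 turns near-optimality for an online
objective into a reward guarantee, under an alignment assumption. The second
follows by rearranging that assumption, so the mathematical work lies in the
first, which is our main subject.

The existing proof of the lower bound follows \citet{rajaraman2020}. It rounds
$K$ down to a power of two and pads the class with dummy policies. It then puts
a product prior on the hidden labels of $\lfloor\log_2K\rfloor$ contexts, bounds
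the posterior error at each context whose label was not revealed, and estimates
the total mass of those contexts. We know of no other proof.

We replace these steps by one count. The point is to choose a student class in
which \emph{all wrong policies lose the same amount of reward}. Learning is then
the task of guessing one of $K$ indices, and a guess based on $M$ bits is correct
for at most $2^M$ of them. Specifically:
\begin{enumerate}
\item We prove the offline lower bound over its whole parameter range, with an
explicit constant (Section~\ref{sec:offline}). The proof needs no rounding,
padding, posterior calculation or missing-mass estimate.
\item We show that the count also applies to learners with unrestricted output,
which the earlier proof does not cover (Section~\ref{sec:improper}).
\item For completeness, we prove the online guarantee
(Section~\ref{sec:online}). Here we only condense the original algebra and claim
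no new idea.
\end{enumerate}
The proofs are in Appendix~\ref{app:proofs} and rely on no outside result.

\section{Preliminaries}

We write $[K]=\{1,\dots,K\}$, and $x[k]$ for the $k$th bit of a string $x$.
Logarithms are natural unless a base is shown.

\subsection{Problem Setting}

We use the model of \citet{zhang2026}. A contextual bandit consists of a
distribution $\Dx$ on contexts $\mathcal X$, a set of actions $\mathcal Y$, and a
reward $r:\mathcal X\times\mathcal Y\to[0,1]$. A policy $\pi$ assigns to each
context a distribution on actions. Let $\E_\pi$ denote expectation over
$x\sim\Dx$ and $y\sim\pi(\cdot\mid x)$, and let $V(\pi)=\E_\pi r(x,y)$. The expert
is a policy $\pe$, and the student class $\Pi$ is a finite set of policies. The
problem is \emph{realizable} when $\pe\in\Pi$.

\begin{definition}[Expert Coverage]
For a maximizer $\ps$ of $V$ over $\Pi$, set
\[
\Ce=\sup_{x,y}\frac{\ps(y\mid x)}{\pe(y\mid x)},
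\qquad\text{with }0/0=0.
\]
\end{definition}

\subsection{Imitation Learning}

\paragraph{Offline Imitation Learning.}
An offline learner maps $N$ independent pairs $(x_i,y_i)$, with $x_i\sim\Dx$ and
$y_i\sim\pe(\cdot\mid x_i)$, and an independent random seed to a policy
$\hat\pi$. It may know $\Pi$, $\Dx$ and the entire family of candidate instances.
As in \citep[Sections~2.1 and~5.1]{zhang2026}, the output belongs to $\Pi$. We
lift this convention in Section~\ref{sec:improper}.

\paragraph{Online Imitation Learning.}
An online learner sees $x\sim\Dx$, chooses an action $y$, and is told
$\pe(y\mid x)$. For a shaping function $f:\mathbb R\to\mathbb R$, its objective is
$\Jon(\pi)=\E_\pi f(\pe(y\mid x))$. All expectations are assumed finite.

\section{Related Work}

\paragraph{Lower Bounds for Offline IL.}
The closest work is \citet{zhang2026}, to whom Theorems~\ref{thm:offline}
and~\ref{thm:online} are due. We keep their idea of an expert who shows the
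student's correct action with probability $1/C$ and otherwise plays a correct
action unavailable to the student. We change the contexts, the student class and
the analysis. Putting most of the mass on one uninformative context is a device
of \citet{ehrenfeucht1989}, also used in \citep{rajaraman2020,zhang2026}.
\citet{rashidinejad2021} use Fano's inequality to prove coverage-dependent lower
bounds when rewards are observed. Recent offline--online separations in other
models concern realizable value functions \citep{viano2026} and noisy experts
\citep{sriraman2026}.

\paragraph{Counting Arguments in Learning Theory.}
That $m$ binary answers can single out at most $2^m$ well-separated targets is
classical. It underlies the lower bounds of \citet{benedek1991} and
\citet{kulkarni1993}. Coordinate projections, which serve as our students, are
also a standard hard class; see, e.g., \citet{golovnev2019}. Our contribution is
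to combine these ingredients and to count only the informative demonstrations.
This yields the dependence on $C$, $K$ and $N$ in one step.

\section{Counting Explains the Cost of Non-Realizability}

\subsection{A Lower Bound for Offline IL}
\label{sec:offline}

Think of a context as a list of $K$ proposed binary answers, one per student.
One student is always right. Usually all the proposals agree, and usually the
expert gives an answer that is not on the list. A demonstration is informative
only when neither happens, and even then it supplies just one bit.

\begin{resultbox}{Offline IL pays for expert coverage}
\begin{theorem}
\label{thm:offline}
Let $K\ge2$ and $N\ge1$ be integers and let $C\ge1$ be real. For every possibly
randomized offline learner using $N$ demonstrations, there are a contextual
bandit, an expert $\pe$ and a class $\Pi$ of exactly $K$ policies such that
\begin{enumerate}
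\item $V(\pe)=1$;
\item some $\ps\in\Pi$ has $V(\ps)=1$;
\item $\Ce=C$;
\end{enumerate}
and, in expectation over the demonstrations and the learner's seed,
\[
1-\E V(\hat\pi)\ \ge\ \frac1{16}\min\Big\{1,\frac{C\log K}{N}\Big\}.
\]
\end{theorem}
\end{resultbox}

The proof is in Appendix~\ref{app:offline}. Like the original, it uses three
actions, binary rewards and deterministic students, and neither $\Dx$ nor $\Pi$
depends on the learner. The instances are non-realizable whenever $C>1$.

\subsection{The Bound Persists for Unrestricted Outputs}
\label{sec:improper}

On the instances of \citet{zhang2026}, and on those just described, a learner
allowed to leave $\Pi$ earns reward $1$ by always playing the expert's extra
action. Making that action unpredictable removes this option.

\begin{proposition}
\label{prop:improper}
Theorem~\ref{thm:offline} holds for learners that may output any policy, with
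$1/64$ in place of $1/16$.
\end{proposition}

See Appendix~\ref{app:improper}. This extension is not needed for
Theorem~\ref{thm:offline}.

\subsection{The Companion Guarantee for Online IL}
\label{sec:online}

Fix a reference policy $\ps\in\Pi$, a number $\alpha>0$, and functions $h,b$ with
\begin{equation}
\label{eq:decomp}
f(\pe(y\mid x))=\alpha\,r(x,y)+h(x,y)+b(x).
\end{equation}

\begin{assumption}[Misspecification--Reward Alignment \citep{zhang2026}]
\label{ass:align}
For each $\epsilon>0$, every $\pi\in\Pi$ with $\Jon(\pi)\ge\Jon(\ps)-\epsilon$
satisfies $\E_\pi h-\E_{\ps}h\le\delta_\alpha(\epsilon)$.
\end{assumption}

\begin{resultbox}{Alignment turns the online objective into reward}
\begin{theorem}
\label{thm:online}
If Assumption~\ref{ass:align} holds and $\pi\in\Pi$ has
$\Jon(\pi)\ge\max_{\pi'\in\Pi}\Jon(\pi')-\epsilon$, then
\[
V(\pi)\ \ge\ V(\ps)-\frac{\epsilon+\delta_\alpha(\epsilon)}{\alpha}.
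\]
\end{theorem}
\end{resultbox}

The proof is in Appendix~\ref{app:online}. Remark~\ref{rem:separation} checks
that our instances separate offline from online IL within this assumption, as
the original ones do.

\section{Conclusion and Discussion}

Each factor in the rate $C\log K/N$ has a direct meaning. Naming the right
student takes about $\log K$ bits. If the students disagree on at most a fraction
$p$ of contexts, then $N$ demonstrations supply at most $Np/C$ bits on average.
Disagreements of order $p\asymp C\log K/N$ therefore go unresolved. On our
instances an online learner obtains a bit at every disagreement, which removes
the factor $C$. The price of the simpler argument is longer contexts: ours are
$K$-bit strings, whereas the original construction has only
$\lfloor\log_2K\rfloor$ contexts. The theorem places no limit on their number.

\appendix
\section{Proofs and Additional Results}
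\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:offline}}
\label{app:offline}

\paragraph{The Instances.}
Let $p=\min\{1,\frac{C\log K}{2N}\}$, $\mathcal X=\{0,1\}^K$ and
$\mathcal Y=\{0,1,\bot\}$. The context is uniform on $\mathcal X$ with
probability $p$, and is the zero string otherwise. For $k\in[K]$, student $\pi_k$
answers $x[k]$. In instance $s\in[K]$, the expert answers $x[s]$ with probability
$1/C$ and $\bot$ otherwise. These two answers have reward $1$, and the third has
reward $0$. Properties 1--3 hold with $\ps=\pi_s$. Every other student $\pi_k$
has suboptimality $\Pr(x[k]\ne x[s])=p/2$.

\paragraph{The Count.}
Run the learner on all $K$ instances with the same contexts, the same expert coin
tosses and the same seed, and let $\hat\pi_s$ be its output on instance $s$. Let
$M$ be the number of demonstrations with a nonzero context and an answer other
than $\bot$; it does not depend on $s$. The $K$ datasets can differ only in these
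$M$ answer bits. So there are at most $2^M$ distinct outputs, and
$\hat\pi_s=\pi_s$ for at most $2^M$ values of $s$. Each demonstration contributes
to $M$ independently, with probability at most $p/C$. Hence
\begin{equation}
\label{eq:count}
\sum_{s=1}^K\Pr(\hat\pi_s=\pi_s)\ \le\ \E\,2^M\ \le\ (1+p/C)^N\ \le\ e^{Np/C}
\ \le\ \sqrt K .
\end{equation}
On some instance, the learner therefore picks a wrong student with probability
at least $1-1/\sqrt K\ge1/4$. Its expected suboptimality there is at least
$p/8\ge\frac1{16}\min\{1,C\log K/N\}$. \qed

\subsection{Proof of Proposition~\ref{prop:improper}}
\label{app:improper}

We hide the extra action in a random table, as in the usual no-free-lunch
argument. Keep $p$ and the law of $x$ from Appendix~\ref{app:offline}, and let
$L=\lceil32N/p\rceil$. A context is now a pair $(x,u)$, where the tag $u$ is
uniform on $[L]$ and independent of $x$. The students ignore the tag. The actions
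are $0,1,\bot_0,\bot_1$. For a table $t\in\{0,1\}^L$, instance $(s,t)$ is instance
$s$ with $\bot$ replaced by $\bot_{t[u]}$ in both the expert and the reward; the
action $\bot_{1-t[u]}$ has reward $0$. Properties 1--3 still hold.

Define a cost $c_s(x,y)$ equal to $0$ if $y=x[s]$, to $1$ if $y=1-x[s]$, and to
$1/2$ if $y\in\{\bot_0,\bot_1\}$. Let $\ell_s(\pi)=\E_\pi c_s$. When
$x[s]\ne x[k]$, we have $c_s(x,y)+c_k(x,y)=1$ for every $y$. Thus
$\ell_s(\pi)+\ell_k(\pi)\ge p/2$ for $s\ne k$, and any policy has
$\ell_s(\pi)<p/4$ for at most one $s$.

Draw $t$ uniformly, and share it and the training tags among the $K$ runs. Let
$M$ count the demonstrations with $x\ne0$ and an answer in $\{0,1\}$. There are
again at most $2^M$ distinct outputs, so as in \eqref{eq:count},
\[
\sum_{s=1}^K\Pr\big(\ell_s(\hat\pi_s)<p/4\big)\ \le\ \E\,2^M\ \le\ \sqrt K .
\]
Hence some $s$ has $\E\,\ell_s(\hat\pi_s)\ge(1-1/\sqrt K)\,p/4\ge p/16$. Fix
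this $s$.

Draw a fresh context $(x,u)$ and an action $y\sim\hat\pi_s(\cdot\mid x,u)$, and
condition on the dataset, the seed and $(x,u,y)$. If $u$ is not a training tag,
then $t[u]$ is still a fair bit, so the conditional expectation of $1-r$ is
exactly $c_s(x,y)$. The tag $u$ is a training tag with probability at most $N/L$,
and both $1-r$ and $c_s$ lie in $[0,1]$. Therefore
\[
1-\E V(\hat\pi_s)\ \ge\ \E\,\ell_s(\hat\pi_s)-\frac NL\ \ge\ \frac p{32}
\ \ge\ \frac1{64}\min\Big\{1,\frac{C\log K}{N}\Big\},
\]
where $V$ is the value in instance $(s,t)$. The left side is an average over $t$,
so the bound holds for some fixed table. \qed

\subsection{Proof of Theorem~\ref{thm:online}}
\label{app:online}

Since $\ps\in\Pi$, the first inequality below holds, and so
Assumption~\ref{ass:align} applies to $\pi$. Average \eqref{eq:decomp} under
$\pi$ and under $\ps$. The term $b(x)$ cancels, leaving
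\[
-\epsilon\ \le\ \Jon(\pi)-\Jon(\ps)\ \le\
\alpha\big(V(\pi)-V(\ps)\big)+\delta_\alpha(\epsilon).
\]
This rearranges to the claim. \qed

\begin{remark}[The Separation Is Preserved]
\label{rem:separation}
Take the instances of Appendix~\ref{app:offline} with $C>1$ and
$N\ge\frac12C\log K$, so that $p=C\log K/(2N)$. The bounded shaping function
$f(q)=\mathbf 1[q>0]$ gives $f(\pe(y\mid x))=r(x,y)$. Thus
Assumption~\ref{ass:align} holds with $\alpha=1$ and $h=b=\delta_1=0$.

An online learner that plays $\pi_1$ learns $x[s]$ in every round, because
$\pe(x[1]\mid x)>0$ exactly when $x[1]=x[s]$. After $N$ rounds, let it return any
student consistent with these bits. By a union bound, it errs with probability
at most $K(1-p/2)^N\le K^{1-C/4}$. Its expected suboptimality is therefore at
most $\frac p2K^{1-C/4}$ on every instance, while each offline learner with
output in $\Pi$ loses at least $p/8$ on some instance.
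\end{remark}

\end{document}
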